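\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{From Domain Transportation to Rollout:\\
How Fast Can a Deterministic Recommender Leave Its Logs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic recommenders produce logs that overlap poorly with what a new recommender would show. Transportation-constrained risk minimization addresses this by admitting a recommender whose deployment domain is within Wasserstein distance $\rho$ of a reweighting of the logs. We ask how many such deployments it takes to bring one new item to half of the users. We work with population-level logs, a fixed slate size, and the worst user density on $[0,1]^d$ for fixed $d$. If the weights are bounded and the item's possible audiences have VC dimension $V$, we prove that order $(V\rho^d)^{-1/(d+1)}$ deployments are necessary. For matrix factorization with frozen user features and $N$ established items, we prove a lower bound of order $(N\rho^d)^{-1/(d+1)}+\rho^{-2d/(3d+1)}$, even with unbounded weights. A larger catalog therefore helps only up to a barrier, which comes from convexity. When established items can be interchanged at no transportation cost, both bounds are essentially attained. A suitable class meets the first up to an additive $O(\log(1/\rho))$. Matrix factorization meets the second up to a constant with unbounded weights, and up to a factor $\log^{2/3}(1/\rho)$ with any fixed weight bound above one.
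\end{abstract}

\section{Introduction}
\label{sec:introduction}

A recommender decides what its successor will be trained on. If it is deterministic, most user-item pairs never appear in its logs, and importance weighting cannot evaluate a successor that shows them. \citet{xu2022} proposed to replace overlap by \emph{domain transportation}. They call the distribution of pairs that a candidate would expose its \emph{deployment domain}, and they admit the candidate if this domain lies within Wasserstein distance $\rho$ of some reweighting of the logs. For a $1$-Lipschitz loss, the reweighted risk then predicts the deployment risk to within $\rho$.

Their guarantees concern one deployment, but the mechanism they describe is a loop. Each admitted recommender produces new logs, which admit further recommenders. How much of the overlap problem is solved thus depends on how fast the loop can move. Without reweighting it needs order $1/\rho$ deployments to travel a unit distance. A randomized recommender can double the exposure of a new item at no cost, by doubling the weights, so it needs only order $\log(1/\rho)$. Deterministic recommenders, for which the method was designed, lie somewhere between.

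We locate them for a basic task, the \emph{rollout} of one new item. Consider a tight cluster of users who have never seen the item. Exposing the whole cluster at once costs its mass times its distance to earlier exposures. It is much cheaper to expose a sliver first and then reweight that sliver. To do so, a deterministic recommender must pass its decision boundary through the cluster. The speed of a rollout is therefore governed by how many clusters one model can split at a time. For population-level logs, a fixed slate size and the worst user density on $[0,1]^d$, we prove:
\begin{itemize}[leftmargin=*]
\item a lower bound of order $(V\rho^d)^{-1/(d+1)}$ under bounded weights, for every class of deterministic recommenders whose audiences for the new item have VC dimension $V$, together with a class that attains it up to an additive logarithm;
\item a lower bound of order $(N\rho^d)^{-1/(d+1)}+\rho^{-2d/(3d+1)}$ for matrix factorization (MF) with frozen user features and $N$ established items, even if weights are unbounded and all past logs are kept;
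\item an MF rollout that uses only the latest log and matches this bound, up to a constant for unbounded weights and up to $\log^{2/3}(1/\rho)$ for any fixed weight bound above one.
\end{itemize}
The upper bounds assume that replacing one established item by another has no transportation cost. The lower bounds do not need this. We also show that the MF lower bound binds any deterministic procedure that predicts each deployment risk to within $\rho$ for all $1$-Lipschitz losses. It cannot be avoided by designing a different constraint with the same guarantee.

\section{Related Work}
\label{sec:related}

The constraint we study is that of \citet{xu2022}. Off-policy learning with deficient support is treated by \citet{sachdeva2020}, and \citet{khan2024} give sharp Lipschitz bounds on a policy's value beyond overlap. Wasserstein-optimal reweighting is analyzed by \citet{reygner2022} and \citet{lang2026}. These works consider a single log. Gradual domain adaptation follows a path of nearby domains \citep{kumar2020,wang2022}, but the domains need not be produced by a model from a given class. Safe exploration grows a certified region by Lipschitz continuity \citep{sui2015}. The number of deployments has been studied for bandits, reinforcement learning, counterfactual risk minimization and performative prediction \citep{perchet2016,huang2022,zenati2023,farina2026}, where deployments are counted against a learning or optimization goal. Derandomization results \citep{cotter2019,noarov2026} preserve the behavior of a randomized rule but leave its original model class. We know of no earlier bound on the number of transportation-constrained deployments.

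Our geometry draws on the study of well-separated point sets. Every such set of $K$ points in general position contains order $K^{(d-1)/(d+1)}$ points in convex position, and this is optimal. \citet{valtr1992} proved this in the plane and \citet{bukh2022} in all dimensions. Lemma~\ref{lem:points} is a version of their optimality statement, and our rollout borrows the idea of randomly placed spherical caps from this literature. Random point sets have order $K^{2/(d+1)}$ convex layers \citep{dalal2004}, but well-separated sets can have polynomially more \citep{choi2020,ambrus2021}, so peeling does not directly give our upper bound. We also use polytope approximation of the ball \citep{dudley1974}, dyadic transport bounds \citep{weed2019} and the ghost-sample argument for $\eps$-nets \citep{haussler1987}.

\section{Preliminaries}
\label{sec:prelim}

We identify a user with a feature $x\in\Xcal=[0,1]^d$. Users follow a distribution $\mu$ that has a density. A recommender shows each user $k$ items, chosen among $N\ge k$ established items and one new item. It is \emph{deterministic} if the slate is a function of $x$. Its \emph{audience} is the measurable set $A\subseteq\Xcal$ of users who are shown the new item.

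A user-item pair has feature $(x,1)$ if the item is new and $(x,0)$ otherwise. We write $d_W$ for the $1$-Wasserstein distance under the Euclidean metric on these features. The deployment domain of a recommender with audience $A$ is
\[
P_A=\tfrac1k\,\mu|_A\otimes\delta_1+\big(\mu-\tfrac1k\,\mu|_A\big)\otimes\delta_0 .
\]
Giving all established items one feature makes them interchangeable. Our lower bounds remain valid for any item features that put the new item at distance at least $1$ from the others, since collapsing them to $\{0,1\}$ does not increase distances.

Fix a weight bound $M\in[1,\infty]$ and a radius $\rho\in(0,1/2]$. For audiences $A_0=\emptyset,A_1,A_2,\ldots$, let
\begin{equation}
\label{eqn:cost}
\cost_t=\inf_{\bar P,\,w}\ d_W\big(w\bar P,\,P_{A_t}\big).
\end{equation}
Here $\bar P$ ranges over mixtures of $P_{A_0},\ldots,P_{A_{t-1}}$, and the weights satisfy $0\le w\le M$ and $\int w\,d\bar P=1$.\footnote{We bound the weights after normalization. Bounding them only before normalization corresponds to $M=\infty$.} The condition $\cost_t\le\rho$ is the transportation constraint of \citet{xu2022}, with individual weights and unlimited data.

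A \emph{rollout} in a class $\Acal$ of audiences is a sequence $A_1,\ldots,A_T\in\Acal$ with $\cost_t\le\rho$ for every $t$ and $\mu(A_T)\ge1/2$. It may depend on $\mu$. We study
\[
T(\Acal)=\sup_{\mu}\ \min\{T:\ \text{there is a rollout of length }T\text{ in }\Acal\}.
\]
The rollouts we construct reach $\mu(A_T)=1$ and use only $\bar P=P_{A_{t-1}}$. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $k$ and, when it is finite, $M$.

An MF recommender gives item $i$ the score $\langle x,\theta_i\rangle+b_i$ and shows the top $k$, breaking ties by a fixed order. All $\theta_i\in\Rbb^d$ and $b_i\in\Rbb$ may be retrained at every deployment, while the user features stay frozen. We denote the resulting class of audiences by $\MF_N$. For $k=1$ these are convex polyhedra with at most $N$ facets, intersected with $\Xcal$.

\textbf{What Reweighting Can Buy.} Three simple cases set the scale.

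\begin{proposition}
\label{prop:baseline}
\textbf{No reweighting}: if $M=1$, every rollout has $T\ge1/(2k\rho)$.

\textbf{Randomized exposure}: if $1<M<\infty$, every rollout has $T\gtrsim\log(1/\rho)$. This order is attained for every $\mu$ if the new item may be shown with a probability.

\textbf{Uniform users}: if $1<M\le\infty$, $k=1$ and $\mu$ is uniform, the shortest rollout in $\MF_N$ has length $\asymp\rho^{-1/2}$ for every $N$.
\end{proposition}

The proof is in Appendix~\ref{sec:append-prop}. Even for uniform users, reweighting gives MF only a quadratic speedup. We now show that clustered users are harder.

\section{Model and Theory}
\label{sec:theory}

\subsection{Rollout under limited capacity}

The first limit holds for any architecture.

\begin{theorem}
\label{thm:vc}
Let $1<M<\infty$ and let $V\ge1$ be an integer.

\textbf{Lower bound}: every class $\Acal$ of VC dimension at most $V$ satisfies
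\[
T(\Acal)\ge c\,(V\rho^d)^{-1/(d+1)},
\]
where $c>0$ depends only on $d$ and $k$.

\textbf{Attainability}: some class $\Acal_V$ of VC dimension at most $V$ satisfies
\[
T(\Acal_V)\lesssim(V\rho^d)^{-1/(d+1)}+\log(1/\rho).
\]
\end{theorem}

We prove this in Appendix~\ref{sec:append-thm1}. By Proposition~\ref{prop:baseline} the logarithm is also necessary, so the last display is the optimal order among classes of VC dimension $V$. Keeping pace with randomized exposure for every user density requires $V\gtrsim\rho^{-d}/\log^{d+1}(1/\rho)$. Thus limiting capacity, the usual way to ensure generalization, also slows the loop that produces the data.

\subsection{A convexity barrier for matrix factorization}

Every established item contributes parameters that shape the audience of the new item. One might therefore expect a large catalog to make MF as fast as randomization. It does not.

\begin{theorem}
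\label{thm:lower}
For all $1<M\le\infty$ and $N\ge k$,
\[
T(\MF_N)\ge c\Big((N\rho^d)^{-1/(d+1)}+\rho^{-2d/(3d+1)}\Big),
\]
where $c>0$ depends only on $d$ and $k$.
\end{theorem}

The proof is in Appendix~\ref{sec:append-thm2}. To see the second exponent, place $K$ clusters at random. A convex boundary can split only about $K^{(d-1)/(d+1)}$ of them, so splitting most takes $K^{2/(d+1)}$ deployments. Leaving them unsplit costs $K^{-1/d}$ in total, which takes $K^{-1/d}/\rho$ deployments. The two are equal at $\rho^{-2d/(3d+1)}$.

The next observation, which is the usual two-point argument for partial identification, shows that the barrier is not an artifact of the constraint.

\begin{claim}
\label{claim:necessary}
Suppose a deterministic procedure sees the losses on the supports of all past deployment domains, chooses the next deployment, and predicts its risk. Suppose the prediction is always within $\rho$, for every nonnegative $1$-Lipschitz loss. Then under the constant loss $1$, its deployments satisfy $\cost_t\le\rho$ with $M=\infty$.
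\end{claim}

We prove it in Appendix~\ref{sec:append-claim}. If such a procedure deploys MF recommenders, it obeys Theorem~\ref{thm:lower}.

\subsection{Optimal rollout by parallel sweeps}

\begin{theorem}
\label{thm:upper}
Let $N\ge k$. If $M=\infty$, then
\[
T(\MF_N)\asymp(N\rho^d)^{-1/(d+1)}+\rho^{-2d/(3d+1)}.
\]
If $1<M<\infty$, then
\[
T(\MF_N)\lesssim(N\rho^d)^{-1/(d+1)}+\rho^{-2d/(3d+1)}\big(\log\tfrac1\rho\big)^{2(d-1)/(3d+1)}.
\]
\end{theorem}

The exponent of $1/\rho$ is thus $d/(d+1)$ for a bounded catalog. It improves until $N$ is about $\rho^{-d(d-1)/(3d+1)}$, and then stays at $2d/(3d+1)$. As $d$ grows, the first exponent tends to $1$, its value without reweighting. The second tends to $2/3$.

\begin{algorithm}[H]
\caption{Parallel sweep (outline)}
\label{algo:sweep}
\KwIn{$\mu$: the user distribution. $\beta$: the facet width. $\rho$: the radius.}
Draw a random center outside $\Xcal$, and assign one established item to each direction in a $\beta$-net of the sphere\;
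\For{each shell of thickness $\beta^2$, and each of $O(1)$ groups of well-separated directions}{
Find the dyadic cubes whose exposed mass is about to jump\;
Advance the facets of the group in parallel, each pausing inside those cubes as far as its budget of pauses allows\;
}
Subdivide every step whose cost exceeds $\rho$.
\end{algorithm}

Algorithm~\ref{algo:sweep} outlines the construction, which Appendix~\ref{sec:append-thm3} specifies and analyzes. The difficulty is that $\mu$ may be clustered at every scale. One facet may then be asked to pause many times, holding up the others, and the places where it must pause depend on the sweep itself. We show that a random center spreads these requests evenly among the facets, whatever $\mu$ is.

\section{Conclusion and Discussion}
\label{sec:discussion}

Domain transportation lets a deterministic recommender leave the support of its logs. In our model its worst-case speed is polynomial for any class of fixed VC dimension under bounded weights, and for MF with any number of items. These results do not contradict the one-step guarantees of \citet{xu2022}. They bound what repeating the step can achieve.

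Our scope has limits. The results are theoretical and population-level, the constructions know $\mu$, and we do not track the dependence on $d$ or $k$. Bucketing by an identifier unrelated to the features counts here as randomization, and it avoids the polynomial lower bounds. Two questions remain open: whether the logarithmic factor in Theorem~\ref{thm:upper} is needed for bounded weights, and whether the upper bounds persist when exchanging established items also has a cost.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix on Background and Main Results}

We first fix the terms used in the proofs. The auxiliary lemmas are collected in Appendix~\ref{sec:append-lemmas}.

\subsection{Background on clusters, sweeps and plans}
\label{sec:append-background}

\textbf{Clusters.} The lower bounds use mixtures $\mu=\frac1K\sum_a\mu_a$ of probability measures, called clusters. Put $\theta=1/(8M)$, with $\theta=0$ if $M=\infty$. An audience $A$ \emph{splits} cluster $a$ if $\theta<\mu_a(A)<1/4$.

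\textbf{Sweeps.} A \emph{sweep} in $\Acal$ partitions $\Xcal$ into finitely many \emph{cells}, groups the cells into ordered \emph{rounds}, and gives each cell $D$ a unit vector $v_D$. For every round and all thresholds $h_D$, we require that the union of the earlier rounds and the sets $\{x\in D:\langle x,v_D\rangle\le h_D\}$, over the cells $D$ of this round, belongs to $\Acal$ up to a null set.

A \emph{schedule} gives each cell finitely many thresholds, called \emph{stops}. The rounds run in order. In each \emph{step}, every unfinished cell of the current round advances to its next stop, or to its end if none is left. A round whose cells have at most $n$ stops each takes at most $n+1$ steps. Let $A_t$ be the audience after step $t$.

\textbf{Plans.} A \emph{plan} for step $t$ sends the mass $\mu|_{A_t\setminus A_{t-1}}$, possibly in fractions, to users in $A_{t-1}$. It pays the distance for mass that is sent and $1$ for mass that is not. The mass received must have density at most $M-1$ with respect to $\mu|_{A_{t-1}}$. For $M=\infty$ any density is allowed. We write $W$ for the total cost of the plans over all steps.

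\textbf{Requests.} Fix $\eps=2^{-L}$ with $L\ge1$. For $0\le j\le L$, the \emph{level-$j$ cubes} are the dyadic cubes of side $\eps_j=2^j\eps$ that partition $\Xcal$. Given a cube $Q$ and a round, let $a^-$ be the mass of $Q$ in earlier rounds, and let $a^+$ be its mass up to and including this round.

For $1<M<\infty$, put $m_j=\lceil2(j+1)/\log_2M\rceil$, so that $m_j\lesssim j+1$ and $M^{-m_j}\le4^{-j}$. The round is \emph{critical} for a level-$j$ cube $Q$ if
\[
a^+>Ma^-\quad\text{and}\quad a^+>M^{-m_j}\mu(Q).
\]
For $M=\infty$, put $m_j=1$ and call the round critical if $a^-=0<a^+$. In both cases,
\begin{equation}
\label{eqn:critical}
\text{a critical round has }a^-\le\alpha<a^+\text{ for one of }m_j\text{ numbers }\alpha\text{ independent of the sweep.}
\end{equation}
Indeed, for $M=\infty$ take $\alpha=0$. For finite $M$ take $\alpha=M^{-i}\mu(Q)$, with the least $i\ge1$ for which $\alpha<a^+$. Then $i\le m_j$ and $a^-<a^+/M\le\alpha$.

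A cube $Q$ \emph{requests} a cell $D$ if $\mu(Q\cap D)>0$ and the round of $D$ is critical for $Q$. For finite $M$, the cell \emph{grants} a level-$j$ request by placing $m_j$ stops, where the exposed fraction of $\mu(Q\cap D)$ equals $M^{-m_j},\ldots,M^{-1}$. These stops exist because $\mu$ has a density.

\subsection{Proof for Proposition \ref{prop:baseline}}
\label{sec:append-prop}

\begin{proof}
The last coordinate of the pair feature is $1$-Lipschitz. For finite $M$, the constraint therefore gives
\[
\mu(A_t)\le M\max_{s<t}\mu(A_s)+k\rho .
\]
For $M=1$ this yields $1/2\le k\rho T$. In general it yields $1/2\le k\rho(M+1)^T$, which with $T\ge1$ gives $T\gtrsim\log(1/\rho)$. Now show the new item to everyone with probability $\min\{1,\rho M^{t-1}\}$ at time $t$. The first deployment costs at most $\rho$. Each later domain is at most $M$ times the previous one, so it costs nothing.

For uniform users and $k=1$, the audiences are convex. The $\delta$-neighborhood of the boundary of a convex subset of $\Xcal$ has volume at most $C\delta$ for $\delta\le1$, where $C=C(d)\ge1$. Take $\delta=1/(4CT)$. Users of mass at least $1/4$ lie in $A_T$ and outside all $T$ neighborhoods. When such a user is first exposed, all earlier audiences are at distance at least $\delta$. Hence $T\rho\ge\delta/4$, and $T\gtrsim\rho^{-1/2}$.

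For the converse we may assume $M<\infty$. Use the audiences $\{x_1\le h\}$. Start at $h=\rho$, and move from $h$ to $h'=\min\{1,Mh,h+\delta\}$ with $\delta^2=\rho(M-1)/M$. Map the new slab affinely onto the slab of width $(h'-h)/(M-1)$ just below $h$. This plan costs at most $\delta^2M/(M-1)=\rho$, so the deployment is feasible by Lemma~\ref{lem:plan}. The number of deployments is $O(\log(1/\rho)+\rho^{-1/2})$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:vc}}
\label{sec:append-thm1}

We first prove the lower bound.

\begin{proof}
Let $K=\lceil(V/\rho)^{d/(d+1)}\rceil$. We construct $K$ separated clusters such that no audience splits more than $V$ of them. Splitting a cluster with bounded density is an open condition on $A$ in $L^1(\Xcal)$. We may thus replace $\Acal$ by a countable $L^1$-dense subclass, which makes the events below measurable.

Let $n$ be large and $\eta=1/(4n)$. A VC class is totally bounded in $L^1$ of any probability measure \citep{dudley1978}, so $\Acal$ has a finite $\eta$-net under Lebesgue measure. Partition $\Xcal$ into finitely many measurable parts of diameter at most $K^{-1/d}/128$, so that every net member is a union of parts.

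Form a \emph{random pair} by drawing $x$ uniformly from $\Xcal$ and $x'$ uniformly from the part containing $x$. Both points are uniform on $\Xcal$, and they are independent given the part. A set \emph{separates} the pair if it contains exactly one of the points. Net members never do, so each $A\in\Acal$ does with probability at most $2\eta$.

Let $p_n$ be the probability that some $A\in\Acal$ separates each of $V+1$ independent pairs. On this event choose such an $A$, and draw $n$ further pairs. With probability at least $1-2\eta n=1/2$, it separates none of them. Put $n'=n+V+1$. By the Sauer--Shelah lemma, $\Acal$ has at most $(2n'+1)^V$ traces on the $2n'$ points. So at most that many subsets of the $n'$ pairs occur as the set of pairs separated by an audience. By exchangeability,
\[
\frac{p_n}{2}\le\frac{(2n'+1)^V}{\binom{n'}{V+1}}\longrightarrow0\qquad(n\to\infty).
\]

Now draw $2K$ independent pairs, and let $\mu_a$ be uniform on the part of pair $a$. Given the parts, an audience that splits $\mu_a$ separates pair $a$ with probability $2\mu_a(A)(1-\mu_a(A))\ge\theta$, independently over $a$. Hence the probability that some audience splits $V+1$ of the $\mu_a$ is at most
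\[
\binom{2K}{V+1}\theta^{-(V+1)}p_n .
\]
Since $\theta>0$, this is below $1/2$ for large $n$. By Lemma~\ref{lem:points}(a), with probability at least $3/4$ some $K$ of the chosen parts are at mutual distance at least $K^{-1/d}/64$. Fix an outcome with both properties and keep these $K$ clusters. Lemma~\ref{lem:cluster} gives
\[
T\ge\min\Big\{\frac{K}{6V},\ \frac{K^{-1/d}}{64\cdot48\,k\rho}\Big\}\ge c\,(V\rho^d)^{-1/(d+1)}.\qedhere
\]
\end{proof}

We then prove attainability.

\begin{proof}
Let $V'$ be the largest power of $2^d$ that is at most $V$. Partition $\Xcal$ into $V'$ congruent dyadic cells. Let $\Acal_V$ consist of the sets that threshold $x_1$ from above, with a separate threshold in each cell. Two points of one cell cannot be shattered, so the VC dimension is at most $V$. The cells form a sweep with a single round.

Grant every request. Lemma~\ref{lem:dyadic} gives $W\lesssim\eps$. The cubes strictly inside a cell need at most $\sum_jm_j\eps_j^{-d}/V'\lesssim\eps^{-d}/V$ stops. The cubes containing the cell all use stops from one list of length $m_L\lesssim L$. By Lemma~\ref{lem:plan},
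\[
T\lesssim\eps^{-d}/V+\log(1/\eps)+\eps/\rho .
\]
Take a dyadic $\eps\asymp\max\{\rho,(\rho/V)^{1/(d+1)}\}$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}
\label{sec:append-thm2}

\begin{proof}
Fix an integer $K\ge1$. Independent uniform points almost surely lie in the interior of $\Xcal$, with no $d+1$ on a hyperplane. Choose $K$ such points with the properties in Lemma~\ref{lem:points}. Let $\mu_a$ be uniform on a ball $B_a\subset\Xcal$ around point $a$. For a small enough common radius:
\begin{enumerate}[label=(\roman*),nosep]
\item the balls are at mutual distance at least $K^{-1/d}/64$;
\item no hyperplane meets more than $d$ balls;
\item the boundary of any compact convex subset of $\Xcal$ meets at most $C_dK^{(d-1)/(d+1)}$ balls.
\end{enumerate}
For $d=1$, property (iii) holds because an interval has two endpoints.

Suppose $A\in\MF_N$ splits $m\ge1$ clusters. Let $H_i$ be the set where established item $i$ outranks the new item. It is a halfspace, or is empty or all of $\Rbb^d$. A user lies in $A$ exactly when it lies in fewer than $k$ of the $H_i$. For each split cluster choose $x_a\in B_a\cap A$ and $x'_a\in B_a\setminus A$. Some item $i(a)$ then has $x'_a\in H_{i(a)}$ and $x_a\notin H_{i(a)}$. The boundary of $H_{i(a)}$ meets $B_a$, so by (ii) each item is chosen for at most $d$ clusters. In particular $m\le dN$.

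Join two split clusters $a,b$ if $x_a\in H_{i(b)}$ or $x_b\in H_{i(a)}$. Each $x_a$ lies in at most $k-1$ of the $H_i$, so the graph has at most $d(k-1)m$ edges. By Tur\'an's theorem it has an independent set $I$ with $|I|\ge m/(2dk)$. The convex set $\Xcal\setminus\bigcup_{b\in I}H_{i(b)}$ contains $x_a$ but not $x'_a$ for every $a\in I$. The boundary of its closure therefore meets each of these balls. By (iii),
\[
m\le\min\big\{dN,\ 2dk\,C_dK^{(d-1)/(d+1)}\big\}.
\]
Lemma~\ref{lem:cluster} now gives, for every $K$,
\[
T(\MF_N)\ge c\,\min\Big\{\max\big\{K/N,\ K^{2/(d+1)}\big\},\ K^{-1/d}/\rho\Big\}.
\]
The choices $K=\lceil(N/\rho)^{d/(d+1)}\rceil$ and $K=\lceil\rho^{-d(d+1)/(3d+1)}\rceil$ give the two terms.
\end{proof}

\subsection{Proof for Claim \ref{claim:necessary}}
\label{sec:append-claim}

\begin{proof}
Let $S$ be the union of the supports of $P_{A_0},\ldots,P_{A_{t-1}}$. For $M=\infty$ we have $\cost_t=\int\dist(z,S)\,dP_{A_t}(z)$. Indeed, every reweighted log is supported on $S$, and each $z$ can be sent to the logged mass in an arbitrarily small ball around a nearest point of $S$. Since $A_0=\emptyset$, the integrand is at most $1$ almost surely.

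The two losses $1\pm\min\{1,\dist(z,S)\}$ are nonnegative and $1$-Lipschitz, and they equal $1$ on $S$. Under either one, the procedure makes the same first $t$ deployments and predictions as under the constant loss. The two risks of deployment $t$ are $1\pm\cost_t$. One prediction is within $\rho$ of both, so $\cost_t\le\rho$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}
\label{sec:append-thm3}

\begin{proof}
By Theorem~\ref{thm:lower}, only the upper bounds remain. Give the new item score $0$, and give $k-1$ established items score $1$. With the other $N'=N-k+1\ge N/k$ items, we can realize any intersection of at most $N'$ halfspaces as an audience, up to a null set. Unused items get score $-1$.

In particular, the case $V=1$ of Theorem~\ref{thm:vc} gives $T(\MF_N)\lesssim\rho^{-d/(d+1)}$. For $M=\infty$ we apply it with weight bound $2$. This proves the theorem if $d=1$, if $N$ is bounded, or if $\rho$ is bounded below. So assume that $d\ge2$, $N$ is large and $\rho$ is small. Fix $\mu$. We use parameters $\beta\in(0,1]$ and $\eps=2^{-L}$, chosen at the end so that
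\[
s:=\beta^{d+1}/\eps^d\ge1 .
\]

\textbf{Step 1: the sweep.} Let $\{v_i\}$ be a maximal $\beta$-separated subset of the unit sphere. It has at most $C_1\beta^{-(d-1)}$ elements, with $C_1=C_1(d)$. Color it greedily with $O(1)$ ordered colors, so that vectors of the same color are at least $4\beta$ apart. Draw a center $c$ uniformly from $[2,3]^d$, and put $g(x)=\max_i\langle x-c,v_i\rangle$. For $x\in\Xcal$,
\begin{equation}
\label{eqn:gauge}
1\le\|x-c\|\le3\sqrt d,\qquad(1-\beta^2/2)\|x-c\|\le g(x)\le\|x-c\| .
\end{equation}
Say that $x$ lies in \emph{shell} $p$ if $p\beta^2<g(x)\le(p+1)\beta^2$. For such $x$, call $i$ \emph{active} if $\langle x-c,v_i\rangle>p\beta^2$. Write $e=(x-c)/\|x-c\|$. By (\ref{eqn:gauge}), an active $i$ has $\langle e,v_i\rangle>1-3\beta^2/2$, so $\|e-v_i\|<2\beta$. Thus at most one index of each color is active.

Put $x$ in cell $(p,i)$, where $i$ is its active index of largest color. This cell has vector $v_i$ and belongs to round $(p,\text{color of }i)$. Order the rounds lexicographically. There are $O(\beta^{-2})$ rounds, and every cell has diameter $O(\beta)$.

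To see that this is a sweep, fix a round $(p,\kappa)$ and consider the polytope $\{x:\langle x-c,v_i\rangle\le h_i\text{ for all }i\}$. Take $h_i=(p+1)\beta^2$ for colors below $\kappa$, and $h_i=p\beta^2$ for colors above $\kappa$. For color $\kappa$ take arbitrary $h_i\in[p\beta^2,(p+1)\beta^2]$. The polytope contains all earlier rounds and misses all later ones. It meets cell $(p,i)$ of the current round exactly where $\langle x-c,v_i\rangle\le h_i$. So we have a sweep in $\MF_N$, provided that $C_1\beta^{-(d-1)}\le N'$.

Fix a user $u\in\Xcal$. For $x\in\Xcal$ define the affine function
\[
\psi_x(c)=\|x-c\|^2-\|u-c\|^2=\|x\|^2-\|u\|^2+2\langle u-x,c\rangle .
\]
By (\ref{eqn:gauge}) there is a number $\gamma=C_2\beta^2$, with $C_2=C_2(d)$, such that
\begin{equation}
\label{eqn:order}
\begin{aligned}
\psi_x(c)&\le\gamma&&\text{if the round of $x$ is not later than that of $u$,}\\
\psi_x(c)&\ge-\gamma&&\text{if the round of $x$ is not earlier than that of $u$.}
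\end{aligned}
\end{equation}

\textbf{Step 2: requests are evenly spread.} Let $Q$ be a cube at distance $r>0$ from $u$, and let $\alpha\ge0$. Define $a^\pm$ for $Q$ and the round of $u$. We claim that
\begin{equation}
\label{eqn:transversal}
\Pbb_c\big(a^-\le\alpha<a^+\big)\lesssim\beta^2/r .
\end{equation}
By (\ref{eqn:order}), the event implies
\begin{equation}
\label{eqn:quantile}
\mu\{x\in Q:\psi_x(c)<-\gamma\}\le\alpha<\mu\{x\in Q:\psi_x(c)\le\gamma\}.
\end{equation}
As $Q$ is convex, some unit vector $e$ has $\langle u-x,e\rangle\ge r$ for all $x\in Q$. If $\tau>\gamma/r$ and $x\in Q$, then $\psi_x(c+\tau e)\le\gamma$ implies $\psi_x(c)<-\gamma$. So $c$ and $c+\tau e$ cannot both satisfy (\ref{eqn:quantile}). The solutions of (\ref{eqn:quantile}) thus have length at most $\gamma/r$ on each line parallel to $e$, and Fubini's theorem gives (\ref{eqn:transversal}).

Let $R_j(u)$ be the number of level-$j$ requests to the cell of $u$. At most $3^d$ level-$j$ cubes are at distance less than $\eps_j$ from $u$. Every other requesting cube is at distance between $\eps_j$ and $O(\beta)$. There are $O(2^{nd})$ cubes at distance in $[2^n\eps_j,2^{n+1}\eps_j)$, for each $n\ge0$. By (\ref{eqn:critical}), (\ref{eqn:transversal}) and $d\ge2$,
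\begin{equation}
\label{eqn:load}
\Ebb_c\big(R_j(u)-3^d\big)_+\lesssim m_j\sum_{n\ge0:\ 2^n\eps_j\lesssim\beta}2^{nd}\frac{\beta^2}{2^n\eps_j}\lesssim m_j\frac{\beta^{d+1}}{\eps_j^d}=m_j\,s\,2^{-jd}.
\end{equation}

\textbf{Step 3: the schedule for finite $M$.} A cell grants all of its level-$j$ requests if there are at most $3^d+s2^{-j/2}$, and otherwise grants none. It uses at most
\[
\sum_{j\le L}m_j\big(3^d+s2^{-j/2}\big)\lesssim L^2+s
\]
stops. By (\ref{eqn:load}) and Markov's inequality, the cell of $u$ refuses level $j$ with probability $O(m_j2^{-3j/2})$. Integrating over $u\sim\mu$ and applying Lemma~\ref{lem:dyadic},
\[
\Ebb_cW\lesssim\eps+\sum_j2^j\eps\,m_j2^{-3j/2}\lesssim\eps .
\]
Fix a center with $W\lesssim\eps$. Lemma~\ref{lem:plan} gives a rollout of length
\begin{equation}
\label{eqn:finite}
T\lesssim\beta^{-2}(s+L^2)+\eps/\rho .
\end{equation}

\textbf{Step 4: the schedule for $M=\infty$.} We show that the term $L^2$ can be dropped:
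\begin{equation}
\label{eqn:infinite}
T\lesssim\beta^{-2}s+\eps/\rho .
\end{equation}
If $s\ge L^2$, this follows from (\ref{eqn:finite}) with weight bound $2$. So assume $s<L^2$, and use the requests defined for $M=\infty$.

Each cell $D$ now serves one level only: the lowest level $j_D$ at which it has at most $3^d+s$ requests. This level exists because level $L$ has one cube. For each cube $Q$ of that level requesting $D$, place one stop where a fraction $\eps$ of $\mu(Q\cap D)$ is exposed. Call this exposed part the \emph{seed} of $Q\cap D$. Each cell has $O(s)$ stops. The seeds have total mass at most $\eps$, and we pay $1$ for them.

Consider any other user $u$, in cell $D$, and let $Q_j(u)$ be its level-$j$ cube. For almost every $u$ we have $\mu(Q_j(u)\cap D)>0$ for all $j$. Then $Q_j(u)$ requests $D$ exactly when it has no mass in earlier rounds. Let $S_j$ be the support of $\mu|_{Q_j(u)}$, and define the convex set
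\[
G_j=\{c\in\Rbb^d:\ \psi_x(c)\ge-\gamma\text{ for all }x\in S_j\}.
\]
For $c\in G_j$ put $\sigma_j(u)=\sup\{\|u-y\|:y\in S_j,\ \psi_y(c)\le\gamma\}$, with $\sup\emptyset=0$. For $c\notin G_j$ put $\sigma_j(u)=0$.

Suppose first that $Q_{j_D}(u)$ requests $D$. Then $c\in G_{j_D}$ by (\ref{eqn:order}). The seed of $Q_{j_D}(u)\cap D$ is exposed at an earlier step than $u$. Almost all of its points $y$ lie in $S_{j_D}$ and have $\psi_y(c)\le\gamma$. Spreading $u$ over the seed in proportion to $\mu$ costs at most $\sigma_{j_D}(u)$.

Otherwise, let $j\le j_D$ be the lowest level at which $Q_j(u)$ has mass in earlier rounds. Spreading $u$ over that mass costs at most $\sqrt d\,\eps_j$. Either $j=0$, or $R_{j-1}(u)>3^d+s$ because $j-1<j_D$. In both cases,
\begin{equation}
\label{eqn:user}
\text{cost of }u\ \lesssim\ \eps+\sum_j\eps_j\mathbf 1\{R_j(u)>3^d+s\}+\sum_j\sigma_j(u).
\end{equation}
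By (\ref{eqn:load}), the first sum has expectation $O(\sum_j2^j\eps\,2^{-jd})=O(\eps)$.

For the second sum, suppose $\sigma_j(u)>r$. Some $y\in S_j$ with $\psi_y(c)\le\gamma$ then differs from $u$ by more than $r/\sqrt d$ in some coordinate. Moving $c$ by $\tau=\gamma\sqrt d/r$ along that axis, in the appropriate direction, makes $\psi_y<-\gamma$ and so leaves $G_j$. A line meets $G_j$ in an interval. Hence, for each of the $2d$ directions, the points of $G_j$ that leave it under such a move have length at most $\tau$ on every parallel line. It follows that $\Pbb_c(\sigma_j(u)>r)\lesssim\beta^2/r$. Since $\sigma_j(u)\le\sqrt d$ and $\beta\ge\eps$,
\[
\Ebb_c\sum_j\sigma_j(u)\lesssim L\beta^2\log(2/\beta)\lesssim L^2\,(L^2\eps^d)^{2/(d+1)}\lesssim\eps ,
\]
where the last step uses $2d/(d+1)\ge4/3$. Integrating (\ref{eqn:user}) over $u$ gives $\Ebb_cW\lesssim\eps$. Lemma~\ref{lem:plan} now yields (\ref{eqn:infinite}).

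\textbf{Step 5: the parameters.} Let $s_0=\log^2(1/\rho)$ for finite $M$, and $s_0=1$ for $M=\infty$. Choose a dyadic $\eps$, and then $\beta$, by
\[
\eps\asymp(\rho/N)^{\frac1{d+1}}+\rho^{\frac{d+1}{3d+1}}s_0^{\frac{d-1}{3d+1}},\qquad
\beta=\max\Big\{(C_1/N')^{\frac1{d-1}},\ (s_0\eps^d)^{\frac1{d+1}}\Big\}.
\]
Since $N$ is large and $\rho$ is small, $\eps\le1/2$ and $\beta\le1$. The sweep uses at most $N'$ halfspaces, and $s\ge s_0\ge1$. Also $L\lesssim\log(1/\rho)$, so $L^2\lesssim s$ for finite $M$. Both (\ref{eqn:finite}) and (\ref{eqn:infinite}) thus read $T\lesssim\beta^{-2}s+\eps/\rho$. Finally,
\[
\beta^{-2}s=\frac{\beta^{d-1}}{\eps^d}\lesssim\frac1{N\eps^d}+s_0^{\frac{d-1}{d+1}}\eps^{-\frac{2d}{d+1}}\lesssim\frac\eps\rho .
\]
Hence $T\lesssim\eps/\rho$, which is the stated bound.
\end{proof}

\section{Lemmas and Proofs}
\label{sec:append-lemmas}

\begin{lemma}[Unsplit clusters are expensive]
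\label{lem:cluster}
Let $\mu=\frac1K\sum_{a=1}^K\mu_a$, where the supports $B_a$ are at mutual distance at least $h\in(0,1]$. If each audience in $\Acal$ splits at most $m\ge1$ clusters, then every rollout has
\[
T\ge\min\Big\{\frac K{6m},\ \frac h{48k\rho}\Big\}.
\]
\end{lemma}

\begin{proof}
Since $\mu(A_T)\ge1/2$, at least $K/3$ clusters have $\mu_a(A_T)\ge1/4$. If $T<K/(6m)$, at least $K/6$ of them are never split. For such a cluster, let $t$ be the first time with $\mu_a(A_t)\ge1/4$. All earlier audiences have $\mu_a$-mass at most $\theta$. So every reweighted log in (\ref{eqn:cost}) gives $B_a\times\{1\}$ mass at most $1/(8kK)$, while $P_{A_t}$ gives it at least $1/(4kK)$. In any coupling, mass at least $1/(8kK)$ of $P_{A_t}$ leaves this set and travels at least $h$. These sets are disjoint, so the costs add, and $T\rho\ge\sum_t\cost_t\ge h/(48k)$.
\end{proof}

\begin{lemma}[Random points]
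\label{lem:points}
Draw $2K$ independent uniform points from $\Xcal$. Each of the following holds with probability at least $3/4$.
\begin{enumerate}[label=(\alph*),nosep]
\item Some $K$ of the points are at mutual distance at least $K^{-1/d}/32$.
\item If $d\ge2$ and $\delta=K^{-2/(d+1)}$, then for every compact convex $A\subseteq\Xcal$, at most $C_dK^{(d-1)/(d+1)}$ points are within $\delta$ of $\partial A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A given point has another within $K^{-1/d}/32$ with probability at most $2K(K^{-1/d}/16)^d\le1/8$. By Markov's inequality, more than $K$ points do so with probability at most $1/4$.

(b) By the theorem of \citet{bronshtein1976}, for $d\ge2$ the nonempty compact convex subsets of $\Xcal$ have a $\delta$-net in the Hausdorff metric of size $\exp(O(\delta^{-(d-1)/2}))$. Let $A'$ be a net member within $\delta$ of $A$. Every $x\in\partial A$ is within $\delta$ of $A'$. No ball around $x$ of radius above $\delta$ lies in $A'$, as one sees by moving along an outer normal of $A$. So $x$ is within $\delta$ of $\partial A'$.

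It therefore suffices to count the points within $2\delta$ of $\partial A'$, a region of volume $O(\delta)$. This count is binomial with mean $O(K\delta)$. By Chernoff's bound, it exceeds $C_dK\delta$ with probability at most $2^{-C_dK\delta}$ when $C_d$ is large. Since $K\delta=\delta^{-(d-1)/2}=K^{(d-1)/(d+1)}$, a union bound over the net finishes the proof.
\end{proof}

\begin{lemma}[From plans to rollouts]
\label{lem:plan}
If $A_{t-1}\subseteq A_t$ and step $t$ has a plan of cost $W_t$, then $\cost_t\le W_t$, using only the latest log. A scheduled sweep with $T_0$ steps and plans of total cost $W$ yields a rollout of length at most $T_0+W/\rho$.
\end{lemma}

\begin{proof}
Start from $P_{A_t}$, and move only the mass at points $(x,1)$ with $x\in A_t\setminus A_{t-1}$. Move it to $(y,1)$ if the plan sends $x$ to $y$, and to $(x,0)$ if the plan pays $1$. This costs $W_t/k$. The resulting probability measure has density at most $1$ with respect to $P_{A_{t-1}}$ on $\Xcal\times\{0\}$, and at most $M$ on $\Xcal\times\{1\}$. It is thus an admissible reweighting.

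For the second statement, interpolate the thresholds linearly within each step. The audiences stay nested and in the class. As $\mu$ has a density, the cost of the users added so far grows continuously. So step $t$ can be cut into at most $1+W_t/\rho$ pieces of cost at most $\rho$. The plan restricted to a piece is still a plan, because its recipients lie in $A_{t-1}$ and remain exposed.
\end{proof}

\begin{lemma}[Cost of a schedule]
\label{lem:dyadic}
Let $1<M<\infty$. In a scheduled sweep, let $q_j$ be the total mass of the cells that do not grant all of their level-$j$ requests. There are plans with
\[
W\lesssim\eps+\sum_{j=0}^L\eps_jq_j .
\]
\end{lemma}

\begin{proof}
Write $a_t(Q)=\mu(Q\cap A_t)$. In step $t$, the cube $Q$ has new mass $a_t(Q)-a_{t-1}(Q)$ and capacity $(M-1)a_{t-1}(Q)$. Process the levels upward, matching within each cube as much remaining mass to remaining capacity as possible. After $Q$ is processed, its unmatched mass is $(a_t(Q)-Ma_{t-1}(Q))_+$. Mass matched at level $j$ travels at most $\sqrt d\,\eps_j$, and mass left after level $L$ pays $1=\eps_L$. Hence
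\begin{equation}
\label{eqn:dyadic}
W\le\sqrt d\,\eps+2\sqrt d\sum_{j=0}^L\eps_j\sum_{Q\text{ of level }j}J(Q),\qquad
J(Q)=\sum_t\big(a_t(Q)-Ma_{t-1}(Q)\big)_+ .
\end{equation}

Fix a level-$j$ cube $Q$. Each term of $J(Q)$ is at most the mass added to $Q$ in that step. Rounds with $a^+\le Ma^-$ contribute nothing. Rounds with $a^+\le M^{-m_j}\mu(Q)$ together contribute at most $4^{-j}\mu(Q)$. All other rounds are critical.

In a critical round, let $b_t^D=\mu(Q\cap D\cap A_t)$ for each of its cells $D$. Then
\[
\big(a_t(Q)-Ma_{t-1}(Q)\big)_+\le\sum_D\big(b^D_t-Mb^D_{t-1}\big)_+ .
\]
Over the round, any cell contributes at most $\mu(Q\cap D)$. If $D$ grants the request of $Q$, then $b_t^D\le Mb_{t-1}^D$ once the first of the $m_j$ stops has been reached. Such a cell contributes at most $4^{-j}\mu(Q\cap D)$. Summing over cubes and rounds gives $\sum_QJ(Q)\le2\cdot4^{-j}+q_j$. Substituting in (\ref{eqn:dyadic}) proves the lemma.
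\end{proof}

\end{document}
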